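# Mechanism Design for Fusing Probabilistic Estimates from Suppliers that Pool, Copy and Split their Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what a centre can pay for probabilistic estimates when its suppliers may secretly share data and side payments. The suppliers are risk neutral and run conditionally independent finite experiments, unknown to the centre, whose signals exclude no outcome. The outcome takes finitely many values, has a public prior and is eventually observed. We first give a payment rule, with possibly negative payments, under which no coalition gains by misreporting. It pays each honest supplier, in expectation, a weighted sum of the Kullback–Leibler divergences of its experiment. Our main theorem then characterises the expected payments of all measurable, locally bounded rules for three or more suppliers that resist coalitions of size at most three and pay nothing for an uninformative report. They form an explicit finite-dimensional family, and each member can be made to resist coalitions of every size. No member has diminishing returns, only the zero member is bounded, and our rule gives the only members without increasing returns. Finally, for Gaussian estimates with private convex costs and maximum precisions, and a class of smooth objectives, we give an efficient two-stage mechanism whose second stage resists all coalitions. If the Gaussian outcome is not observed, no payments of at most exponential growth that resist pairs can sustain costly precision.

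## 1 INTRODUCTION

A centre that needs a better forecast than any one provider can produce must buy several estimates and fuse them. Fusion is valid only if the estimates rest on independent evidence, but evidence can be copied at no cost. Providers may exchange observations, sell one observation under several names, or spread it over many reports. The centre then pays repeatedly for the same data and becomes overconfident as well.

Papakonstantinou et al. show how to procure Gaussian estimates from agents with private costs and limited precision [1, 2]. Following Miller et al. [3], they pay each agent a scaled strictly proper score. With linear costs, an agent in [1] expects $c_s\theta$ for an estimate of precision $\theta$, where $c_s$ is set by an auction. Suppose, however, that the centre requires precision $\theta_0$ and pre-selects two agents, each limited to $\theta_0/4$. If they exchange observations, each holds a well-calibrated estimate of precision $\theta_0/2$ and can report it as its own. Their payments double at no extra cost, and the centre believes that it has met a target which it has missed by half. Recent auctions for statistical information [4] likewise concentrate on the incentives of individual sellers.

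Several lines of work address parts of this problem. Chun and Shachter show that the usual scoring mechanisms give coalitions riskless profits [5]. Neyman and Roughgarden remove these profits [6], but their guarantee does not cover gains in expectation. Data valuation schemes have been designed to resist replication and false names [7, 8], or to reward individual truthfulness [9]. Csóka [10] and Safronov [11] obtain coalition-proof transfers when the distribution of the agents' private information is known. To our knowledge, no earlier work identifies the payments that survive arbitrary joint misreporting of pooled data when the experiments are unknown. We do so, and contribute the following:

- For finitely many outcomes, we give a payment rule that treats every coalition as a single supplier holding the pooled data. However the agents divide into independent groups, every equilibrium yields the exact posterior given all the data (theorems 1 and 2).
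- As our main result, we characterise the expected payments of all rules that pay nothing for an uninformative report and resist coalitions of size at most three (theorem 3). In particular, no such rule can divide the gain in the logarithmic, quadratic or spherical score of the fused estimate. The number three is sharp (theorem 4).
- In the Gaussian setting of [1], with a proper prior and a suitable smooth objective in place of the hard precision target, we give an efficient mechanism with a coalition-proof second stage (theorem 5). We also prove that scoring Gaussian estimates only against one another, as proposed in [1], cannot both resist pairs and reward effort (theorem 6).

The price paid by our rule is the log-likelihood ratio cost of Pomatto, Strack and Tamuz [12]. They derive it from axioms that include additivity over independent experiments. We assume no additivity, and find that incentives force this price up to a quadratic term.

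Section 2 sets out the model and section 3 the facts we need about scoring rules. Sections 4 and 5 present and analyse the mechanism, and section 6 proves the characterisation. Section 7 treats Gaussian estimates and section 8 concludes.

## 2 ELICITING INFORMATION FROM SOURCES THAT SHARE DATA

The outcome $x_0$ lies in a finite set $\Omega$, with $|\Omega|\ge2$, and has a public prior $\pi$ of full support. The agents $\mathcal N=\{1,\dots,N\}$ are risk neutral. Let $C=(0,\infty)^\Omega$. Products of vectors are taken coordinatewise, $\mathbf 1$ is the vector of ones, and $e_x$ is the unit vector of outcome $x$.

An *experiment* is a finite list $a=(a_s)$ of vectors in $C$ with $\sum_s a_s=\mathbf 1$. Here $a_s(x)$ is the probability of signal $s$ given outcome $x$. The agents' experiments $a^1,\dots,a^N$ are independent given $x_0$. Running $a$ and $b$ independently gives the experiment $ab=(a_sb_t)$, and $\mathbf 1$ also denotes the experiment with a single signal.

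Agent $i$ reports a likelihood $L_i\in C$, which matters only up to scale. This is equivalent to reporting the estimate proportional to $\pi L_i$. An *honest* agent reports $a^i_s$ after seeing $s$. For a set $S$ we write $\mathbf L_S=(L_i)_{i\in S}$ and $L_S=\prod_{i\in S}L_i$. The fused estimate is proportional to $\pi L_{\mathcal N}$.

A *payment rule* consists of real functions $P_i(L_1,\dots,L_N;x_0)$ that are Borel, bounded on compact subsets of $C^N$, and unchanged when a report is rescaled. It is *normalised* if $P_i=0$ whenever $L_i=\mathbf 1$, so that a name with no information earns nothing. Let $p_i\in\mathbb R^\Omega$ have coordinates $\pi(x)P_i(\cdot\,;x)$. We write $u_i(a^1,\dots,a^N)$ for agent $i$'s expected payment when everyone is honest.

Fix a coalition $S$ and the experiments of the other agents, who are honest. Averaging over their signals gives the vector

$$\bar p_S(\mathbf L_S)=\sum_{(s_j)_{j\notin S}}\Big(\prod_{j\notin S}a^j_{s_j}\Big)\sum_{i\in S}p_i\big(\mathbf L_S,(a^j_{s_j})_{j\notin S}\big).$$

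If the coalition's pooled data have likelihood $L$ and it reports $\mathbf L'_S$, it expects $\langle L,\bar p_S(\mathbf L'_S)\rangle/\langle L,\pi\rangle$ in total. We therefore call a rule *$k$-proof* if

$$\langle L_S,\bar p_S(\mathbf L_S)\rangle\ \ge\ \langle L_S,\bar p_S(\mathbf L'_S)\rangle \tag{1}$$

for all $|S|\le k$, all $\mathbf L_S,\mathbf L'_S$, and all experiments of the other agents. An $N$-proof rule is *coalition-proof*. This definition covers copying, splitting and fabrication. It also covers false names, which form a coalition in which only one member has data.

## 3 PROPER SCORING RULES

Call $G:C\to\mathbb R$ *homogeneous* if $G(tL)=tG(L)$ for $t>0$, and write $G(a)=\sum_sG(a_s)$ for an experiment $a$. Proper scoring rules correspond to subgradients of convex homogeneous functions [13]. We need this fact in the following form.

**Lemma 1** *Fix $S$ and the other agents' experiments. If (1) holds, there is a convex homogeneous $G$ with $\langle L_S,\bar p_S(\mathbf L_S)\rangle=G(L_S)$, and $\bar p_S(\mathbf L_S)=\nabla G(L_S)$ whenever $G$ is differentiable at $L_S$. Conversely, (1) holds if $\bar p_S(\mathbf L_S)=\nabla G(L_S)-\nabla G(\mathbf 1)$ for a differentiable convex homogeneous $G$.*

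*Proof.* Let $G(L)=\sup_{\mathbf L'_S}\langle L,\bar p_S(\mathbf L'_S)\rangle$. By (1), any tuple with product $L$ attains the supremum. Thus $G$ is finite, and $\bar p_S(\mathbf L_S)$ is a subgradient at $L_S$. Conversely, convexity and Euler's identity give $\langle L,\nabla G(L')\rangle\le G(L)=\langle L,\nabla G(L)\rangle$. □

For $y,z\ne x$, possibly with $y=z$, define

$$\lambda_{xy}(L)=\log\frac{L(x)}{L(y)},\qquad K_{xy}(L)=L(x)\lambda_{xy}(L),\qquad Q_{xyz}(L)=L(x)\lambda_{xy}(L)\lambda_{xz}(L).$$

All sums below range over such indices. The number $K_{xy}(a)\ge0$ is the Kullback–Leibler divergence between the signal distributions under $x$ and $y$. Expanding the logarithms gives

$$\begin{aligned}K_{xy}(ab)&=K_{xy}(a)+K_{xy}(b),\\ Q_{xyz}(ab)&=Q_{xyz}(a)+Q_{xyz}(b)+K_{xy}(a)K_{xz}(b)+K_{xy}(b)K_{xz}(a).\end{aligned}\tag{2}$$

**Lemma 2** *The function $\sum\beta_{xy}K_{xy}$ is convex if and only if every $\beta_{xy}\ge0$. In particular, it is linear only if $\beta=0$.*

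*Proof.* Each $K_{xy}$ is convex. Conversely, $L(y)^2$ times the second derivative of the sum in $L(y)$ is $\sum_{x\ne y}\beta_{xy}L(x)+L(y)\sum_{z\ne y}\beta_{yz}$. If this is non-negative on $C$, letting $L\to e_x$ gives $\beta_{xy}\ge0$. □

## 4 THE MECHANISM

The gradient of $K_{xy}$ has two parts. One is a log-likelihood ratio, which is a sum over the agents and is easily divided among them. The other is a likelihood ratio, which is a product, and we divide it by the Shapley value. For $i\in T\subseteq\mathcal N$ and $r_j=L_j(x)/L_j(y)$, let

$$\psi^{xy}_i(T)=(r_i-1)\int_0^1\prod_{j\in T\setminus\{i\}}\big(1+t(r_j-1)\big)\,dt .$$

The mechanism runs as follows:

1. The centre announces weights $\beta_{xy}\ge0$, which define the price $\Lambda=\sum\beta_{xy}K_{xy}$.
2. Each agent runs an experiment of its choice and reports $L_i$. The centre fuses the reports.
3. On observing $x_0$, the centre pays

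$$P_i=\frac1{\pi(x_0)}\sum_{y\ne x_0}\Big(\beta_{x_0y}\,\lambda_{x_0y}(L_i)-\beta_{yx_0}\,\psi_i^{yx_0}(\mathcal N)\Big).\tag{3}$$

Equivalently, $p_i=\sum\beta_{xy}p_i^{xy}$, where $p_i^{xy}=\lambda_{xy}(L_i)e_x-\psi_i^{xy}(\mathcal N)e_y$. The rule is normalised and anonymous, and uses no knowledge of the experiments or their costs.

Given outcome $y$, an honest agent's ratio $r_j$ has mean $\sum_sa^j_s(x)=1$, whatever its experiment. The product $(r_i-1)(r_j-1)$ therefore has mean zero for independent honest agents, but positive mean when one copies the other's informative report. This is how the rule charges for duplicated evidence.

## 5 PROOF OF THE MECHANISM'S PROPERTIES

We show first that the mechanism is coalition-proof, and then that its guarantees hold in every equilibrium when experiments are costly.

**Theorem 1** *Rule (3) is coalition-proof. Moreover:*

1. *An honest agent with experiment $a$ expects exactly $\Lambda(a)$, whatever the others report, provided that their reports are conditionally independent of its signal.*
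2. *A coalition whose pooled data form an experiment $a$, and which faces honest, conditionally independent outsiders, expects at most $\Lambda(a)$. If all $\beta_{xy}>0$, equality holds exactly when the product of its reports is always proportional to its true likelihood.*

*Proof.* The term $\psi_i^{xy}(\mathcal N)$ is $r_i-1$ times a function of the other reports, so it has mean zero given $y$. The remaining terms of (3) have expectation $\Lambda(a)$. This proves part 1.

Integrating the derivative of $\prod_{j\in T}(1+t(r_j-1))$ shows that $\sum_{i\in T}\psi_i^{xy}(T)=\prod_{j\in T}r_j-1$. Each $\psi^{xy}_i(T)$ is affine in each $r_j$. Averaging over honest outsiders given $y$ thus amounts to setting their ratios to one, and so

$$\mathbb E\Big[\sum_{i\in S\cap T}\psi_i^{xy}(T)\ \Big|\ x_0=y,\ \mathbf L_S\Big]=\prod_{i\in S\cap T}r_i-1.\tag{4}$$

Hence the rule $p^{xy}$ gives coalition $S$ the vector

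$$\lambda_{xy}(L_S)e_x-\Big(\frac{L_S(x)}{L_S(y)}-1\Big)e_y=\nabla K_{xy}(L_S)-\nabla K_{xy}(\mathbf 1).\tag{5}$$

So $\bar p_S=\nabla\Lambda(L_S)-\nabla\Lambda(\mathbf 1)$, and lemma 1 gives coalition-proofness.

If the true likelihood is $L$ and the reports have product $L'$, direct calculation gives

$$\langle L,\nabla\Lambda(L')\rangle=\Lambda(L)-\sum\beta_{xy}L(x)\,(w_{xy}-1-\log w_{xy}),\qquad w_{xy}=\frac{L'(x)L(y)}{L'(y)L(x)}.$$

Each bracket is non-negative and vanishes only at $w_{xy}=1$. Summing over $L=a_s$, and using $\langle\mathbf 1,\nabla\Lambda(\mathbf 1)\rangle=\Lambda(\mathbf 1)=0$, proves part 2. □

Now let the agents be partitioned into groups in a way unknown to the centre. Group $g$ has a finite menu of experiments with costs $c_g$, which includes $\mathbf 1$ at no cost. It chooses an experiment, observes the signal and submits all its members' reports, so as to maximise their total expected profit. The groups' experiments are conditionally independent, and each group may randomise over finitely many strategies.

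**Theorem 2** *Let all $\beta_{xy}>0$. This game has a Nash equilibrium. In every Nash equilibrium, each group runs only maximisers of $\Lambda(a)-c_g(a)$ and has non-negative expected profit, and the fused estimate equals the posterior given all the data.*

*Proof.* We use the guaranteed-payoff argument of Csóka [10]. Let $v_g=\max_a(\Lambda(a)-c_g(a))\ge0$. Suppose that $g$ runs a maximiser, reports honestly under one name, and reports $\mathbf 1$ under its other names. By part 1 of theorem 1, it earns $v_g$ whatever the other groups do. By part 2 with $S=\mathcal N$, and by (2), total expected profit never exceeds $\sum_gv_g$. These strategies therefore form an equilibrium.

In any equilibrium each group earns at least $v_g$, so the bound on total profit is attained. This requires every chosen experiment to be a maximiser, and the product of all reports to be proportional to the true likelihood. □

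## 6 CHARACTERISATION OF COALITION-PROOF MECHANISMS

We now determine what else the centre could have paid.

**Theorem 3** *Let $N\ge3$. For functions $u_1,\dots,u_N$ of the agents' experiments, the following are equivalent:*

*(a) They are the expected payments of a normalised 3-proof rule.*

*(b) They are the expected payments of a normalised coalition-proof rule.*

*(c) There are real numbers $\beta_{xy}$ and non-negative numbers $\gamma_{xyz}$ such that $H=\sum\beta_{xy}K_{xy}+\sum\gamma_{xyz}Q_{xyz}$ is convex on $C$, and*

$$u_i(a^1,\dots,a^N)=H(a^i)+\sum_{j\ne i}\ \sum_{x,y,z}\gamma_{xyz}K_{xy}(a^i)K_{xz}(a^j).\tag{6}$$

The proof treats experiments as elements of an algebra. Let $A$ be the space of finite formal sums $\sum_k\xi_k[L_k]$, with $\xi_k\in\mathbb R$ and $L_k\in C$, modulo the relations $[tL]=t[L]$ for $t>0$. The product $[L][M]=[LM]$ makes $A$ a commutative algebra with unit $1=[\mathbf 1]$. Every homogeneous function extends linearly to $A$. We identify an experiment $a$ with $\sum_s[a_s]$, which agrees with our notation $ab$ and $G(a)$.

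The map $\sigma[L]=L$ is a homomorphism from $A$ onto $\mathbb R^\Omega$. Let $J$ be its kernel, which is an ideal. A homogeneous function vanishes on $J$ exactly when it factors through $\sigma$, that is, when it is linear.

Every element of $J$ has the form $t(a-b)$ for two experiments $a,b$. To see this, write it as $\sum[L_k]-\sum[M_l]$ with $\sum L_k=\sum M_l=w$, and take $t>\max_xw(x)$. Appending $\mathbf 1-w/t$ to the lists $(L_k/t)$ and $(M_l/t)$ gives $a$ and $b$.

The next lemma is a counterpart, for homogeneous functions, of the representation theorem in [12].

**Lemma 3** *If $F$ is continuous and homogeneous, and $F(\xi\eta)=0$ for all $\xi,\eta\in J$, then $F$ is a linear function plus a linear combination of the $K_{xy}$.*

*Proof.* Choose $\varepsilon_x\in A$ with $\sigma(\varepsilon_x)=e_x$. Put $h=\sum_x\varepsilon_x^2$ and $\omega_x=\varepsilon_x^2(2-h)$. Then $1-h\in J$ and $\sum_x\omega_x=1-(1-h)^2$, so $F(L)=\sum_xF(\omega_x[L])$.

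Let $n_x(L)=[L]/L(x)-1$ and $g_x(L)=F(\omega_xn_x(L))$. We have

$$n_x(LM)=n_x(L)+n_x(M)+n_x(L)n_x(M).$$

Since $\varepsilon_xn_x(L)\in J$, the element $\omega_xn_x(L)n_x(M)$ is a product of two elements of $J$. Hence $g_x(LM)=g_x(L)+g_x(M)$. As $g_x$ is continuous, it is linear in $\log L$. It vanishes on constant vectors, so $g_x=\sum_{y\ne x}\beta_{xy}\lambda_{xy}$ for some $\beta_{xy}$. The claim follows from $F(L)=\sum_xL(x)\big(F(\omega_x)+g_x(L)\big)$. □

*Proof of theorem 3.* Clearly (b) implies (a). Steps 1 to 4 show that (a) implies (c), and step 5 that (c) implies (b).

*Step 1: moving experiments between agents.* By lemma 1, for $|S|\le3$ the sum $\sum_{i\in S}u_i$ depends on the experiments of $S$ only through their product. For distinct $i,j,k$, the function $u_i=(u_i+u_j+u_k)-(u_j+u_k)$ therefore depends on $a^j$ and $a^k$ only through $a^ja^k$. Repeating this argument gives $u_i=\varphi_i(a^i,\prod_{j\ne i}a^j)$ for some function $\varphi_i$. By normalisation, $\varphi_i(\mathbf 1,\cdot)=0$.

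Now give agents $i,j,k$ the experiments $a,b,d$, give all others $\mathbf 1$, and move $b$ from $j$ to $i$. The pair's total is unchanged, so $\varphi_i(a,bd)+\varphi_j(b,ad)=\varphi_i(ab,d)$. Taking $a=\mathbf 1$ shows that all the $\varphi_i$ equal one function $\varphi$. Thus

$$\varphi(ab,d)=\varphi(a,bd)+\varphi(b,ad).\tag{7}$$

*Step 2: comparing a pair with its members.* Let $p(L,M)$ and $q(L,M)$ be the values of $p_1$ and $p_2$ at the reports $(L,M,\mathbf 1,\dots,\mathbf 1)$. The function $f(L,M)=\langle LM,p(L,M)\rangle$ is homogeneous in each argument. It extends bilinearly to $A\times A$, and $f(a,b)=\varphi(a,b)$ on experiments. We claim that

$$f(\zeta\xi,\eta)=f(\xi,\zeta\eta)\qquad\text{for }\xi,\eta\in J,\ \zeta\in A.\tag{8}$$

Recall that a finite convex function on $C$ is locally Lipschitz and differentiable almost everywhere (a.e.). We apply lemma 1 three times:

- For $S=\{1\}$, when agent 2 runs $b$, the function $L\mapsto f(L,b)$ is convex, with gradient $\sum_sb_s\,p(L,b_s)$ a.e.
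- For $S=\{1,2\}$, there is a convex homogeneous $H$ with $\langle LM,(p+q)(L,M)\rangle=H(LM)$, and $(p+q)(L,M)=\nabla H(LM)$ wherever this gradient exists.
- For $S=\{2\}$, when agent 1 runs $a$, the function $M\mapsto\sum_s\langle a_sM,q(a_s,M)\rangle$ is convex, with gradient $\sum_sa_s\,q(a_s,M)$ a.e.

Subtracting the third function from $\sum_sH(a_sM)$ shows that $M\mapsto f(a,M)$ is locally Lipschitz, with gradient $\sum_sa_s\,p(a_s,M)$ a.e.

These gradient formulae extend by linearity from experiments to $J$. Thus, for $\xi=\sum\xi_k[L_k]$ and $\eta=\sum\eta_l[M_l]$ in $J$, the functions $f(\cdot,\eta)$ and $f(\xi,\cdot)$ are locally Lipschitz, with a.e. gradients $\sum_l\eta_lM_l\,p(\cdot,M_l)$ and $\sum_k\xi_kL_k\,p(L_k,\cdot)$.

For $v,w\in\mathbb R^\Omega$, define $\Phi(v,w)=f([\exp v]\xi,[\exp w]\eta)$. Both arguments lie in $J$, because $J$ is an ideal. For each fixed $w$, the chain rule shows that $\Phi$ is locally Lipschitz in $v$, with a.e. gradient

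$$D(v,w)=\sum_{k,l}\xi_k\eta_l\,\exp(v+w)\,L_kM_l\;p\big(\exp(v)L_k,\exp(w)M_l\big).$$

For each fixed $v$, it is locally Lipschitz in $w$, with the same a.e. gradient $D(v,w)$. Since $D$ is locally bounded, the Lipschitz constants are locally uniform, and $\Phi$ is locally Lipschitz jointly. Since $D$ is Borel, Fubini's theorem gives $\nabla_v\Phi=\nabla_w\Phi$ a.e. Hence $\Phi$ depends only on $v+w$. The equality $\Phi(v,0)=\Phi(0,v)$ is (8) for $\zeta=[\exp v]$, and such elements span $A$.

*Step 3: combining the two identities.* Written in terms of $f$, equation (7) is trilinear, so it extends from experiments to $J$. For $\xi,\eta,\zeta\in J$, equations (7) and (8) give

$$f(\xi\eta,\zeta)=f(\xi,\eta\zeta)+f(\eta,\xi\zeta)=2f(\xi\eta,\zeta).$$

Hence $f(\xi\eta,\zeta)=0$. By (8), also $f(\zeta,\xi\eta)=f(\xi\zeta,\eta)=0$. Lemma 3 now applies to $f(\cdot,\zeta)$ and $f(\zeta,\cdot)$. It follows that, on $J\times J$, the value $f(\xi,\eta)$ depends only on the vectors $K(\xi)=(K_{xy}(\xi))_{x\ne y}$ and $K(\eta)$.

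By lemma 2, no non-zero combination of the $K_{xy}$ vanishes on $J$, so $K$ maps $J$ onto $\mathbb R^{|\Omega|(|\Omega|-1)}$. There are thus unique coefficients such that

$$f(\xi,\eta)=\sum B_{xy,x'z}K_{xy}(\xi)K_{x'z}(\eta)\qquad\text{for }\xi,\eta\in J.$$

For $\xi\in J$ we have $K_{xy}([L]\xi)=L(x)K_{xy}(\xi)$, because $\sigma(\xi)=0$. So (8) forces $(L(x)-L(x'))B_{xy,x'z}=0$ for all $L$. Only the coefficients $\gamma_{xyz}=B_{xy,xz}$ can be non-zero.

Normalisation gives $f(\mathbf 1,\cdot)=0$ and $f(\cdot,\mathbf 1)=H$. Expanding $f(a-1,b-1)$ therefore yields

$$\varphi(a,b)=H(a)+\sum\gamma_{xyz}K_{xy}(a)K_{xz}(b).\tag{9}$$

Together with step 1 and (2), this is (6).

*Step 4: the form of $H$ and the sign of $\gamma$.* The total payment to agents 1 and 2 is $H(ab)=\varphi(a,b)+\varphi(b,a)$. By (2) and (9), the function $F=H-\sum\gamma_{xyz}Q_{xyz}$ satisfies $F(ab)=F(a)+F(b)$. Thus $F((a-a')(b-b'))=0$ for all experiments, and lemma 3 shows that $F$ is $\sum\beta_{xy}K_{xy}$ plus a linear function. On every experiment this linear function takes its value at $\mathbf 1$, namely $H(\mathbf 1)=0$. We may therefore remove it from $H$ without affecting convexity or (6).

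By (9), the convex function $f(\cdot,b)$ agrees on $J$ with $H+\sum\gamma_{xyz}K_{xz}(b)K_{xy}$. The two differ by a linear function, so the latter is convex. Replace $b$ by its $m$-fold product, divide by $m$ and let $m\to\infty$. Lemma 2 gives $\sum_z\gamma_{xyz}K_{xz}(b)\ge0$ for all $x\neq y$ and all $b$. Taking $b$ to be a coin that is fair under every outcome except $z$ gives $\gamma_{xyz}\ge0$.

*Step 5: construction.* Fix $x,y,z$. Write $\ell_i=\lambda_{xy}(L_i)$, $m_i=\lambda_{xz}(L_i)$ and $r_i=\exp\ell_i$, and define $\ell_S,m_S,r_S$ in the same way from $L_S$. Let

$$p_i^{xyz}=(\ell_im_{\mathcal N}+\ell_i+m_i)\,e_x-\Big(m_ir_i+\sum_{k\ne i}m_kr_k\,\psi_i^{xy}(\mathcal N\setminus\{k\})\Big)e_y-\ell_i\exp(m_{\mathcal N})\,e_z .$$

This vanishes when $L_i=\mathbf 1$. Put $\kappa_{xz}=\sum_{j\notin S}K_{xz}(a^j)$. We sum each of the three coefficients over $i\in S$ and average over the outsiders.

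- Given $x$, the first has mean $\ell_S(m_S+\kappa_{xz})+\ell_S+m_S$.
- Given $y$, an outsider's $m_kr_k$ has mean $K_{xz}(a^k)$ and is independent of $\psi_i^{xy}(\mathcal N\setminus\{k\})$. By (4), the second has mean $\sum_{k\in S}m_kr_k\,r_{S\setminus\{k\}}+\kappa_{xz}(r_S-1)=m_Sr_S+\kappa_{xz}(r_S-1)$.
- Given $z$, an outsider's $\exp m_k$ has mean one, so the third has mean $\ell_S\exp m_S$.

Now $\nabla Q_{xyz}(L_S)=(\ell_Sm_S+\ell_S+m_S)e_x-m_Sr_Se_y-\ell_S\exp(m_S)e_z$, which vanishes at $\mathbf 1$. The coalition's vector is thus $\nabla Q_{xyz}(L_S)$ plus $\kappa_{xz}$ times the vector (5).

Consequently, the rule $p_i=\sum\beta_{xy}p_i^{xy}+\sum\gamma_{xyz}p_i^{xyz}$ satisfies

$$\bar p_S=\nabla G(L_S)-\nabla G(\mathbf 1),\qquad G=H+\sum\gamma_{xyz}\kappa_{xz}K_{xy}.$$

Under (c) the function $G$ is convex, so the rule is coalition-proof by lemma 1. For $S=\{i\}$ the expected payment is $G(a^i)-G(\mathbf 1)=G(a^i)$, which is (6). □

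The quadratic terms do occur. For $\Omega=\{0,1\}$, take $H=K_{01}+K_{10}+Q_{011}$. The function $r\mapsto H(1,r)$ has second derivative $(3+r-2\log r)/r^2>0$, so $H$ is convex. However, such terms can only make one agent's data raise the price of another's.

**Theorem 4** *Let $N\ge3$. Every normalised 3-proof rule has the following properties:*

1. *Each agent expects at least as much as it would if it were the only informed supplier.*
2. *If no agent ever expects more than this, the expected payments are those of rule (3) for some $\beta\ge0$.*
3. *The expected payments are identically zero or unbounded above. In particular, their sum cannot be a positive multiple of the expected gain in the logarithmic, quadratic or spherical score of the fused estimate.*

*In contrast, there is a normalised 2-proof rule with bounded payments and non-zero expected payments.*

*Proof.* Part 1 follows from (6) and $\gamma\ge0$. For part 2, choose experiments whose divergences are all positive. Then $\gamma=0$, and $\beta\ge0$ by lemma 2.

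For part 3, convexity and homogeneity give $H(a)\ge H(\mathbf 1)=0$, so each $u_i\ge0$. By (2), $\sum_iu_i=H(\prod_ia^i)$ and $H(ab)\ge H(a)+H(b)$. If some $u_i$ is not identically zero, then $H(a)>0$ for some $a$. An agent that runs $a$ independently $m$ times then expects at least $mH(a)$. The expected gains in the three classical scores are bounded, because $\Omega$ is finite.

Finally, let $v(T)$ be the quadratic score at $x_0$ of the estimate proportional to $\pi L_T$. Pay the Banzhaf value

$$P_i=2^{1-N}\sum_{T\not\ni i}\big(v(T\cup\{i\})-v(T)\big).$$

This rule is normalised and bounded, and it pays a sole informed supplier a positive expected amount. As in Lehrer's merging property [15], cancelling terms gives

$$P_i+P_j=2^{2-N}\sum_{T\not\ni i,j}\big(v(T\cup\{i,j\})-v(T)\big).$$

In both sums the subtracted terms do not depend on the deviators' reports. Each other term is a proper score of their reports fused with those of honest outsiders, so honesty maximises its expectation. □

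Step 1 above resembles the analysis of reallocation-proof division rules by Ju et al. [14]. The additional constraint here is (8), which arises because each share must also act as a scoring rule.

## 7 GAUSSIAN ESTIMATES WITH UNKNOWN COSTS AND LIMITED PRECISION

We return to the setting of [1], with a normal prior of mean $\mu$ and precision $\tau>0$. Agent $i$ chooses $\theta_i\in[0,\theta_i^c]$ and observes $x_0$ plus independent centred normal noise of precision $\theta_i$. Its maximum precision $\theta_i^c<\infty$ and its cost $c_i$ are private. Costs are continuous, increasing and convex, with $c_i(0)=0$. Unlike in [1], they may cross.

The centre values posterior precision $t\ge\tau$ at $V(t)$. We assume that $V$ is increasing, concave and continuously differentiable, and that $t^2V'(t)$ is non-decreasing. This includes squared-error loss, $V=-1/t$, and the expected logarithmic, quadratic and spherical scores. It excludes a hard precision target.

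For assigned precisions $q_i$ and reported means $\hat x_i$, which we take to have finite variance, put

$$z_0=\tau(\mu-x_0),\qquad z_i=q_i(\hat x_i-x_0),\qquad R_i=2q_i-z_i\Big(2z_0+\sum_{j=1}^Nz_j\Big).$$

The $R_i$ divide the gain in the Hyvärinen score [16] of the fused estimate. We combine them with Groves payments [17]:

- **First stage.** Each agent reports a cost function $\hat c_i$ and a maximum precision. The centre chooses $(q_i)$ within the reported limits to maximise $V(\tau+\sum q_i)-\sum\hat c_i(q_i)$. Let $W$ be the maximum, $W_{-i}$ the maximum subject to $q_i=0$, and $\rho=V'(\tau+\sum q_i)$.
- **Second stage.** Each agent measures and reports $\hat x_i$. Once $x_0$ is known, it is paid $\hat c_i(q_i)+W-W_{-i}+\rho(R_i-q_i)$.

**Theorem 5** *Under these assumptions, suppose that the other agents measure as assigned and report honestly. Then an agent maximises its expected utility by revealing its cost and maximum precision, measuring as assigned and reporting honestly. This equilibrium is efficient and interim individually rational. After a truthful first stage, no coalition gains by changing its precisions, sharing data or misreporting.*

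*Proof.* Suppose that a coalition $S$ produces total precision $\theta_S$. Its posterior has precision $t=\tau+\theta_S$ and some mean $m$. Fusing its reports with the prior gives precision $\hat t=\tau+\sum_Sq_i$ and some mean $\hat m$, where $z_0+\sum_Sz_i=\hat t(\hat m-x_0)$.

The outsiders' $z_j$ have mean zero given $x_0$ and the coalition's data. Averaging over them turns $\sum_SR_i$ into $2(\hat t-\tau)-\hat t^2(\hat m-x_0)^2+z_0^2$. Since $\mathbb Ez_0^2=\tau$,

$$\mathbb E\sum_{i\in S}R_i=\theta_S-\frac{(\hat t-t)^2}{t}-\hat t^2\,\mathbb E(\hat m-m)^2.\tag{10}$$

Let agent $i$ make any first-stage report and then produce precision $q_i+\delta$. Put $T=\tau+\sum_jq_j$. By (10) and the monotonicity of $t^2V'(t)$,

$$\rho\,\mathbb E(R_i-q_i)\le\rho\Big(\delta-\frac{\delta^2}{\tau+q_i+\delta}\Big)\le\frac{\rho T\delta}{T+\delta}=\int_T^{T+\delta}\frac{T^2V'(T)}{s^2}\,ds\le V(T+\delta)-V(T).$$

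This holds for either sign of $\delta$. The agent's expected utility is therefore at most

$$V(T+\delta)-c_i(q_i+\delta)-\sum_{j\ne i}\hat c_j(q_j)-W_{-i}.$$

This is at most the value that $W-W_{-i}$ takes under a truthful report. That value is non-negative, and honest behaviour attains it. With truthful reports, the assignment maximises the centre's value minus total cost.

Finally, by first-order optimality and the convexity of $c_i$, each $q_i$ maximises $\rho\theta-c_i(\theta)$ on $[0,\theta_i^c]$. By (10), a coalition's second-stage utility is at most a constant plus $\sum_S(\rho\theta_i-c_i(\theta_i))$. Honest behaviour attains the maximum of this bound. □

Papakonstantinou et al. close [1] by proposing to score agents against one another when $x_0$ cannot be observed, and they develop this for non-colluding agents in [2]. Our last result shows that the approach cannot withstand pairs. Zhao et al. conjecture an impossibility of this kind for single-task peer prediction with discrete signals [18].

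**Theorem 6** *Fix precisions $\theta_1,\dots,\theta_N>0$. Let the payments be Borel functions of the reported means alone, with at most exponential growth. Suppose that no agent and no pair can raise its expected total payment by misreporting while the others are honest. Then each honest agent's expected payment has derivative zero in its own true precision at $\theta_i$. An agent with positive marginal cost therefore gains by measuring less precisely.*

*Proof.* Translate so that $\mu=0$. The vector $X$ of observations is centred normal, with covariance $\Sigma=\operatorname{diag}(1/\theta_i)+\mathbf 1\mathbf 1^{\top}/\tau$. Let $U_i(m,\Gamma)$ be agent $i$'s expected payment when the reports are normal with mean $m$ and covariance $\Gamma$. The growth condition makes $U_i$ smooth near $(0,\Sigma)$. Put $Y^i=-\nabla_m^2U_i(0,\Sigma)$. Differentiating the normal density shows that the derivative of $U_i$ in a covariance direction $\dot\Gamma$ is $-\frac12\operatorname{tr}(Y^i\dot\Gamma)$.

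Let $|S|\le2$ and $Y^S=\sum_{i\in S}Y^i$. Adding a constant to a report is not profitable, so $Y^S_{jj}\ge0$ for $j\in S$. Nor is it profitable for $j\in S$ to report $X_j+\epsilon X_k$ with $k\in S$. Differentiating at $\epsilon=0$ gives $(Y^S\Sigma)_{jk}=0$, that is,

$$\frac{Y^S_{jk}}{\theta_k}+\frac{(Y^S\mathbf 1)_j}{\tau}=0\qquad\text{for }j,k\in S.$$

Since $Y^S$ is symmetric, there is a number $\nu_S\ge0$ with $Y^S_{jk}=\nu_S\theta_j\theta_k$ for all $j,k\in S$. For $S=\{i\}$ we also obtain $(Y^i\mathbf 1)_i=-\tau\theta_i\nu_i$. Summing over $i$ gives

$$-\tau\sum_i\theta_i\nu_i=\sum_iY^i_{ii}+\sum_{i<j}\big(Y^i_{ij}+Y^j_{ij}\big)=\sum_i\theta_i^2\nu_i+\sum_{i<j}\theta_i\theta_j\nu_{\{i,j\}}.$$

The left side is non-positive and the right side is non-negative, so every $\nu_i=0$. The derivative of agent $i$'s expected payment in its own precision is $Y^i_{ii}/(2\theta_i^2)=\nu_i/2=0$. □

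Any trusted measurement, however noisy, avoids this obstacle. Suppose that the centre privately observes $x_0$ plus independent centred noise of variance $\varsigma^2<\infty$. The function $R_i$ is quadratic in $x_0$, with leading coefficient $-q_i(2\tau+\sum_jq_j)$. Using the measurement in place of $x_0$, and adding $\varsigma^2q_i(2\tau+\sum_jq_j)$ to $R_i$, thus leaves every expectation in theorem 5 unchanged.

## 8 CONCLUSIONS

We studied a centre that fuses estimates from suppliers who can share data and payments. For a finite outcome space and at least three suppliers, we identified the expected payments of all normalised coalition-proof rules. A single supplier can be paid by any proper scoring rule, but resisting coalitions of three leaves only a finite-dimensional family. Unless the centre accepts increasing returns, it must pay a constant price per unit of Kullback–Leibler information. For Gaussian estimates, the corresponding rule can be combined with an efficient auction, whereas peer scoring alone fails against pairs.

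Three limitations suggest further work. The characterisation concerns payments based on reported estimates and the outcome, and does not cover mechanisms that first ask agents to describe their experiments. It is proved for finite outcome spaces only. Lastly, theorem 5 protects the measurement stage against coalitions, but does not prevent collusive bidding in the first stage.
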